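# A Short Proof of the Complexity Bound for the Linearized Perturbed Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the $\mathcal O(\epsilon^{-3})$ complexity theorem of El Bourkhissi, Necoara, Patrinos and Tran-Dinh for nonsmooth nonconvex optimization with nonlinear equality constraints. Its proof passes through eight lemmas. We give a proof from two short ones, for the same algorithm and the same range of perturbation and regularization parameters. Completing a square writes the perturbed augmented Lagrangian in terms of a quadratic penalty function and a residual that the dual step contracts. This gives a Lyapunov function whose bounds are immediate, and feasibility then follows in one line. The original statement needs two corrections: the regularity condition must be read in the form that its proof uses, and a factor is missing from the penalty threshold. Counterexamples show that neither correction can be omitted.

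## 1. Introduction.

Many models in control, statistics and learning minimize a nonsmooth nonconvex function under nonlinear equality constraints. Perturbed augmented Lagrangian methods treat them by pulling the multiplier toward a fixed anchor at every iteration. El Bourkhissi, Necoara, Patrinos and Tran-Dinh [2] combined this device with a Gauss–Newton primal step, and called the method LIPAL. Their main result [2, Theorem 1] states that the primal and dual increments vanish, and that an $\epsilon$-first-order optimal solution appears within $\mathcal O(\epsilon^{-3})$ iterations. This paper simplifies its proof.

***Related work.*** Perturbed dual steps were analyzed by Hajinezhad and Hong [3] for linear constraints and by Lu [7] for nonconvex inequalities. The analysis in [2] adapts Lu's Lyapunov function, and it is the only analysis of LIPAL known to us. Later work concerns other algorithms. Zhu and Li [10] obtain $\mathcal O(\epsilon^{-3})$ for a smoothed prox-linear method, using auxiliary value functions and a dual error bound. Zuo, Lin, Liu and Xu [11] obtain $\mathcal O(\epsilon^{-2})$ for a smoothed exact-penalty method with a convex Lipschitz regularizer.

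We borrow two ideas. The first comes from minimax optimization: one follows the distance from the dual iterate to its best response, as in Lin, Jin and Jordan [6]. Our Lyapunov function has the form used by Chen, Zhou, Xu and Liang [1, Proposition 2], whose result concerns a different iteration and a different stepsize rule. The second idea is to deduce feasibility by applying a regularity condition to the gradient of a penalty function, as in [5, 9, 11]. No result of these papers is assumed below.

***Drawbacks of the existing analysis.*** The Lyapunov function of [2] involves two consecutive multipliers and contains a negative quadratic term. Its use requires a recursion for second differences of the multipliers, a separate estimate for the first iteration, and a summation argument for a lower bound.

Feasibility is then derived from a multiplier bound [2, Lemma 3], whose proof has two errors. It equates the distance to the singular subdifferential with a distance to the normal cone of the epigraph, although the latter can be smaller. It also drops the Jacobian bound $M_F$ in front of $\|y^0\|$. Because of these errors, [2, Theorem 1] is false as printed.

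***Our contribution.***

(i) We prove the theorem from one estimate for the primal step and one Lyapunov inequality. The second-difference recursion, the special first iteration, the lower-bound argument and the multiplier lemma are no longer needed. The iteration bound is explicit.

(ii) We prove the vanishing of the increments without any regularity condition. We prove the $\mathcal O(\epsilon^{-3})$ bound under a condition implied by the one that the proof in [2] actually uses. It holds in each of the three problem classes listed in [2, Section 5.1].

(iii) We show that the statement has to be corrected. Under the printed regularity condition, LIPAL can need $\Omega(\epsilon^{-19/6})$ iterations for every admissible choice of its penalty and regularization parameters. Our penalty threshold is asymptotically sharp.

***Paper organization.*** Sections 2 and 3 describe the problem and the method. Section 4 proves the theorem from two lemmas, whose proofs are in the Appendix. Section 5, which that proof does not use, compares the regularity conditions and gives the counterexamples.

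***Basic notations.*** Norms are Euclidean or spectral, and $\operatorname{dist}(p,\emptyset)=+\infty$. We write $\delta_C$ for the indicator function of a set $C$ and $N_C$ for its limiting normal cone. For a proper lower semicontinuous (lsc) function $g$, the limiting and singular subdifferentials are
$$\partial g(x)=\{v:(v,-1)\in N_{\operatorname{epi}g}(x,g(x))\},\qquad \partial^\infty g(x)=\{v:(v,0)\in N_{\operatorname{epi}g}(x,g(x))\}.$$
The proof of the theorem uses one fact from variational analysis, Fermat's rule: if $q$ is $C^1$ and $x$ minimizes $q+g$, then $-\nabla q(x)\in\partial g(x)$ [8, Theorem 10.1 and Exercise 8.8].

## 2. Problem Formulation and Assumptions.

Let $f:\mathbb R^n\to\mathbb R$ and $F:\mathbb R^n\to\mathbb R^m$ be $C^1$, let $J_F$ be the Jacobian of $F$, and let $g$ be proper and lsc. The problem is
$$\min_{x\in\mathbb R^n}\ \phi(x):=f(x)+g(x)\quad\text{subject to}\quad F(x)=0. \tag{1}$$

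**Definition 1.** A point $x$ is an *$\epsilon$-first-order optimal solution* of (1) if, for some $y\in\mathbb R^m$,
$$\operatorname{dist}\big(-\nabla f(x)-J_F(x)^Ty,\ \partial g(x)\big)\le\epsilon\quad\text{and}\quad\|F(x)\|\le\epsilon .$$

As in [2], we fix a compact set $\mathcal S$, independent of $\epsilon$, that contains the primal iterates. Put $B_F:=\max_{\mathcal S}\|F\|$. The first three assumptions come from [2].

**Assumption 1.** For some $\rho_0\ge0$, the function $\phi+\frac{\rho_0}2\|F\|^2$ has compact sublevel sets. Its infimum $\underline\Phi$ is therefore finite.

**Assumption 2.** There are positive constants $M_f,M_F,L_f,L_F$ such that, on the convex hull of $\mathcal S$:

(i) $\|\nabla f\|\le M_f$ and $\nabla f$ is $L_f$-Lipschitz;

(ii) $\|J_F\|\le M_F$ and $J_F$ is $L_F$-Lipschitz.

The convex hull adds no restriction, since [2] assumes such constants on every compact set and also uses them along segments between iterates.

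**Assumption 3.** There is $\bar\alpha\in\mathbb R$ with $\phi(x)\le\bar\alpha$ whenever $x\in\operatorname{dom}g$ and $\|F(x)\|\le1$.

The regularity condition printed in [2, Assumption 2(iii)] asks that, for some $\sigma>0$ and all $x\in\mathcal S\cap\operatorname{dom}g$,
$$\sigma\|F(x)\|\le\operatorname{dist}\big(-J_F(x)^TF(x),\ \partial^\infty g(x)\big). \tag{H}$$
By equating two distances, the proof of [2, Lemma 3] uses it in the form
$$\sigma\|F(x)\|\le\operatorname{dist}\big((-J_F(x)^TF(x),0),\ N_{\operatorname{epi}g}(x,g(x))\big). \tag{E}$$
We need only the following consequence of (E).

**Assumption 4 (regularity).** There are $\sigma>0$ and $M_g\ge0$ such that
$$\sigma t\|F(x)\|\le\|tJ_F(x)^TF(x)+v\|+M_g\qquad\text{for all }x\in\mathcal S,\ v\in\partial g(x),\ t>0.$$

Section 5 shows that (E) gives Assumption 4 with $M_g=1$ for every proper lsc $g$. It also shows that (H) suffices when $g$ is a locally Lipschitz function plus the indicator of a closed set.

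## 3. The Linearized Perturbed Augmented Lagrangian Method.

Fix $x^0\in\operatorname{dom}g$, $y^0\in\mathbb R^m$, $\tau\in(0,1]$ and $\rho,\beta>0$. Throughout,
$$\theta:=1-\tau,\qquad r:=\rho/\tau .$$
The perturbed augmented Lagrangian is
$$\mathcal L(x,y):=\phi(x)+\langle\tau y^0+\theta y,F(x)\rangle+\tfrac\rho2\|F(x)\|^2 .$$

**Algorithm 1 (LIPAL [2]).** For $k=0,1,\dots$, let $\ell_f^k$ and $\ell_F^k$ be the first-order Taylor polynomials of $f$ and $F$ at $x^k$, and perform two steps.

1. Take as $x^{k+1}$ a minimizer of
$$\mathcal Q_k(x):=\ell_f^k(x)+g(x)+\langle\tau y^0+\theta y^k,\ell_F^k(x)\rangle+\tfrac\rho2\|\ell_F^k(x)\|^2+\tfrac\beta2\|x-x^k\|^2 .$$
2. Set $y^{k+1}:=\tau y^0+\theta y^k+\rho F(x^{k+1})$.

We omit the stopping test and write $\Delta x^k:=x^{k+1}-x^k$ and $\Delta y^k:=y^{k+1}-y^k$.

**The parameters.** We keep the choices of [2]:
$$\rho\ge\max\{1,3\rho_0\},\qquad \|F(x^0)\|^2\le\min\Big\{1,\frac{c_0}\rho\Big\},\qquad \beta\ge\max\Big\{2L_\rho^\tau,\ \frac{8\theta rM_F^2}{\tau}\Big\}. \tag{2}$$
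Here $c_0\ge0$ is a constant and, with $R:=\|y^0\|+rB_F$,
$$L_\rho^\tau:=L_f+\rho M_F^2+L_F\sup\big\{\|\tau y^0+\theta y+\rho F(x)\|:\ x\in\mathcal S,\ \|y\|\le R\big\}.$$
The supremum is at most $\tau R+\theta R=R$. Hence $L_\rho^\tau=\mathcal O(r)$, and $\|y^k\|\le R$ for all $k$ by induction. Thus $y^{k+1}$ is one of the vectors in the supremum, and
$$L_f+L_F\|y^{k+1}\|+\rho M_F^2\le\beta/2 . \tag{3}$$

## 4. Convergence Analysis.

In this section, Assumptions 1–3 and (2) hold, and Algorithm 1 generates $\{(x^k,y^k)\}$ with $\{x^k\}\subset\mathcal S$.

### 4.1. Technical lemmas.

The first lemma is the usual estimate for a prox-linear step; compare [2, Lemmas 5 and 6].

**Lemma 1 (Primal step).** *For every $k\ge0$,*
$$\mathcal L(x^{k+1},y^k)\le\mathcal L(x^k,y^k)-\tfrac\beta4\|\Delta x^k\|^2, \tag{4}$$
*and some $v^{k+1}\in\partial g(x^{k+1})$ satisfies*
$$\|\nabla f(x^{k+1})+J_F(x^{k+1})^Ty^{k+1}+v^{k+1}\|\le2\beta\|\Delta x^k\|. \tag{5}$$

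**The Lyapunov function.** Define a quadratic penalty function and a residual by
$$\Psi(x):=\phi(x)+\langle y^0,F(x)\rangle+\tfrac r2\|F(x)\|^2,\qquad e(x,y):=y^0+rF(x)-y .$$
Expanding $\|e(x,y)\|^2$ and using $r-\theta r=\rho$ gives
$$\mathcal L(x,y)=\Psi(x)-\frac\theta{2r}\|e(x,y)\|^2+\frac\theta{2r}\|y-y^0\|^2. \tag{6}$$
Let $e^k:=e(x^k,y^k)$ and $u^k:=e(x^{k+1},y^k)$ be the residuals before and after the primal step. The dual update and Assumption 2(ii) give
$$\Delta y^k=\tau u^k,\qquad e^{k+1}=\theta u^k,\qquad \|u^k-e^k\|\le rM_F\|\Delta x^k\|. \tag{7}$$
So the dual step multiplies the residual by $\theta<1$ and leaves $\Psi$ unchanged. Accordingly, we define the Lyapunov value $V_k$ and the error $\eta_k$ by
$$V_k:=\Psi(x^k)+\frac1r\|e^k\|^2,\qquad \eta_k:=2\beta\|\Delta x^k\|+M_F\|e^{k+1}\| .$$

**Lemma 2 (Decrease of the Lyapunov function).** *For every $k\ge0$, we have $\eta_k^2\le65\beta\,(V_k-V_{k+1})$.*

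Both lemmas are proved in the Appendix.

### 4.2. Global convergence.

The bound involves the following constant, which depends on neither $\rho$ nor $\beta$:
$$D:=\bar\alpha-\underline\Phi+2B_F\|y^0\|+\frac{3c_0}{2\tau}.$$

**Theorem 1 (Iteration complexity).** *Let Assumptions 1–3 and (2) hold, with any $\tau\in(0,1]$, and let the primal iterates of Algorithm 1 lie in $\mathcal S$. Then*
$$\lim_{k\to\infty}\|\Delta x^k\|=0\quad\text{and}\quad\lim_{k\to\infty}\|\Delta y^k\|=0 .$$
*Given $\epsilon>0$, put $\bar\epsilon:=\min\{1,\epsilon\}$. Suppose also that Assumption 4 holds and that*
$$\rho\ge\frac{\tau(M+\bar\epsilon)}{\sigma\epsilon},\qquad\text{where }M:=M_f+M_g+M_F\|y^0\|. \tag{8}$$
*Then one of $x^1,\dots,x^K$ is an $\epsilon$-first-order optimal solution of (1), where*
$$K:=\lfloor65\beta D/\bar\epsilon^{\,2}\rfloor+1 .$$
*In particular, $K=\mathcal O(\epsilon^{-3})$ when $\rho$ and $\beta$ are of the order of their lower bounds.*

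*Proof.* Since $e^0=rF(x^0)$, Assumption 3 and (2) give
$$V_0=\phi(x^0)+\langle y^0,F(x^0)\rangle+\tfrac{3r}2\|F(x^0)\|^2\le\bar\alpha+B_F\|y^0\|+\tfrac{3c_0}{2\tau}.$$
Since $r\ge3\rho_0$, Assumption 1 gives
$$V_k\ge\Psi(x^k)\ge\underline\Phi-B_F\|y^0\|+\tfrac r3\|F(x^k)\|^2 .$$
Summing Lemma 2, we obtain for every $N\ge1$
$$\frac1{65\beta}\sum_{k=0}^{N-1}\eta_k^2+\frac r3\|F(x^N)\|^2\le D. \tag{9}$$
Thus $\eta_k\to0$, so $\Delta x^k\to0$ and $e^k\to0$. By (7), also $u^k\to0$ and $\Delta y^k\to0$.

By (9) with $N=K$, some $k<K$ has $\eta_k\le\bar\epsilon$. Write $x,y,v,e$ for $x^{k+1},y^{k+1},v^{k+1},e^{k+1}$, and put $J:=J_F(x)$. By (5), the stationarity inequality of Definition 1 holds at $(x,y)$. For feasibility, apply Assumption 4 with $t=r$, substitute $rF(x)=y-y^0+e$, and use (5):
$$\sigma r\|F(x)\|\le\big\|(\nabla f(x)+J^Ty+v)+J^Te-\nabla f(x)-J^Ty^0\big\|+M_g\le\eta_k+M .$$
By (8), the right side is at most $\sigma r\epsilon$. Hence $\|F(x)\|\le\epsilon$.

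Finally, the lower bounds in (2) and (8) allow $\rho=\mathcal O(\epsilon^{-1})$ and $\beta=\mathcal O(\epsilon^{-1})$, which gives $K=\mathcal O(\epsilon^{-3})$. $\square$

**Remark 1 (Comparison with [2]).** The threshold printed in [2] is
$$\rho\ge\frac{2\tau(M_f+1+\|y^0\|)}{\sigma\epsilon}. \tag{10}$$
Under (E) we have $M_g=1$, so (10) implies (8) once $\|y^0\|$ is replaced by $M_F\|y^0\|$. Even as printed, (10) then implies (8) whenever $(M_F-2)\|y^0\|\le M_f$, for instance when $y^0=0$.

The dependence on $\tau$ is also preserved. For $\epsilon\le\tau$, we may take $r=\mathcal O(\epsilon^{-1})$ and $\beta=\mathcal O(\tau^{-1}\epsilon^{-1})$, while $D=\mathcal O(\tau^{-1})$. This gives $K=\mathcal O(\tau^{-2}\epsilon^{-3})$, as in [2].

**Remark 2 (No regularity condition).** If $\rho\ge3\tau D/\epsilon^2$, then (9) gives $\|F(x^N)\|\le\epsilon$ for all $N\ge1$. The conclusion of Theorem 1 then holds without Assumption 4, with $K=\mathcal O(\epsilon^{-4})$. The same two exponents occur for the penalty method of [5].

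## 5. Discussion on Regularity Conditions.

### 5.1. Cases in which Assumption 4 holds.

Fix $x\in\mathcal S$, $v\in\partial g(x)$ and $t>0$, and write $p:=J_F(x)^TF(x)$.

**Case 1: arbitrary $g$ under (E).** The vector $(v,-1)/t$ lies in the cone $N_{\operatorname{epi}g}(x,g(x))$. Hence
$$\sigma t\|F(x)\|\le\|(tp+v,-1)\|\le\|tp+v\|+1,$$
and we may take $M_g=1$.

**Case 2: a Lipschitz function plus an indicator, under (H).** Let $g=h+\delta_C$, with $h$ locally Lipschitz and $C$ closed. Neither needs to be convex. Let $M_g$ be a Lipschitz constant of $h$ near $\mathcal S$. Then $\partial g(x)\subset\partial h(x)+N_C(x)$ and $\partial^\infty g(x)=N_C(x)$, and the elements of $\partial h(x)$ have norm at most $M_g$ [8, Exercise 10.10 and Theorem 9.13]. So some $w\in N_C(x)$ has $\|v-w\|\le M_g$, and (H) gives
$$\sigma t\|F(x)\|\le\|tp+w\|\le\|tp+v\|+M_g .$$

**Case 3: separable problems.** Let $g(x)=h(x_1)$ with $h$ proper and lsc. Let $F(x)=G(x_1)+H(x_2)$, with $\|J_H(x_2)^Ty\|\ge\sigma\|y\|$ for all $y$. The second block of $v$ is zero, so
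$$\|tp+v\|\ge t\|J_H(x_2)^TF(x)\|\ge\sigma t\|F(x)\|,$$
and we may take $M_g=0$.

Cases 2 and 3 contain the three classes of [2, Section 5.1].

### 5.2. Why the printed statement must be corrected.

Kanzow and Krüger [4, Section 4.1] showed, for a safeguarded method, that a non-Lipschitz term can produce unbounded multipliers under a Polyak–Łojasiewicz constraint qualification. The first example shows a similar effect under (H).

**Example 1 (The printed theorem fails for a convex $g$).** Let $n=m=1$, $f=0$ and $F(x)=x$. Let $g(x)=-2\sqrt x$ for $x\ge0$, and $g=+\infty$ elsewhere. Assumptions 1–3 hold with $\rho_0=1/3$ and $\bar\alpha=0$. Condition (H) holds with $\sigma=1$, because $\partial^\infty g(x)=\{0\}$ for $x>0$ and $F(0)=0$.

Start from $x^0=y^0=0$, with any $\tau\in(0,1]$, $\rho\ge1$ and $\beta>0$. Since $\partial g(0)=\emptyset$, the point $x^0$ is not $\epsilon$-first-order optimal, and all later iterates are positive. They satisfy
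$$(x^{k+1})^{-1/2}=y^{k+1}+\beta\Delta x^k,\qquad y^{k+1}=\theta y^k+\rho x^{k+1}\ge\rho x^{k+1}.$$
If $\Delta x^k\ge0$, this gives $x^{k+1}\le\rho^{-2/3}$. By induction, $x^k\le\rho^{-2/3}$ and $y^k\le\rho^{1/3}/\tau$ for all $k$, so we may take $\mathcal S=[0,1]$. If $\Delta x^k\le0$, it gives $x^{k+1}\ge(y^{k+1})^{-2}\ge\tau^2\rho^{-2/3}$. As $x^1=(\rho+\beta)^{-2/3}$, we conclude that
$$|F(x^k)|\ge\tau^2(\rho+\beta)^{-2/3}\qquad\text{for all }k\ge1 .$$
Hence no iterate is $\epsilon$-first-order optimal unless
$$\rho+\beta\ge\tau^3\epsilon^{-3/2}. \tag{11}$$
For small $\epsilon$, this rules out the parameters $\rho,\beta=\mathcal O(\epsilon^{-1})$ of [2], whatever their constants.

**Example 2 (Larger parameters do not restore the rate).** Let $C\subset\mathbb R^3$ be the closure of the curve
$$\gamma(s)=(\cos s,\ \sin s,\ s^{-1/2}),\qquad s\ge1 .$$
Extend Example 1 by a variable $z\in\mathbb R^3$: take $f=z_3$, add $\delta_C(z)$ to $g$, keep $F=x$, and start from $z^0=\gamma(1)$. Assumptions 1–3 and (H) still hold, with $\mathcal S=[0,1]\times C$.

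The subproblem separates. The sequence $x^k$ is unchanged, and comparing $z^{k+1}$ with $z^k$ gives
$$\tfrac\beta2\|z^{k+1}-z^k\|^2\le z_3^k-z_3^{k+1},\qquad\text{hence}\qquad0\le z_3^k-z_3^{k+1}\le2/\beta. \tag{12}$$
Fix $\tau$, let (2) hold, and suppose that some iterate is $\epsilon$-first-order optimal. Since $M_F\ge1$, we have $\beta\ge2\rho$. Then (11) gives $\beta=\Omega(\epsilon^{-3/2})$, so $2/\beta\le\epsilon/2$ for small $\epsilon$.

Every $w\in N_C(\gamma(s))$ satisfies $\langle w,\gamma'(s)\rangle\le0$. The stationarity residual at $z=\gamma(s)$ is therefore at least $|\gamma_3'(s)|/\|\gamma'(s)\|>s^{-3/2}/3$. It exceeds $\epsilon$ as long as $s\le T:=(3\epsilon)^{-2/3}$.

Suppose that $z^k=\gamma(s)$ with $s\le T$. Since
$$s^{-1/2}-(s+1)^{-1/2}\ge\tfrac12(2T)^{-3/2}>\epsilon/2,$$
(12) forces $z^{k+1}=\gamma(s+h)$ with $0\le h\le1$. Now $\|z^{k+1}-z^k\|\ge2\sin(h/2)\ge h/2$ and $z_3^k-z_3^{k+1}\le hs^{-3/2}/2$. So (12) gives $h\le4s^{-3/2}/\beta$, and
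$$(s+h)^{5/2}-s^{5/2}\le\tfrac52(2s)^{3/2}h\le30/\beta .$$
Passing $s=T$ therefore takes at least $\beta(T^{5/2}-1)/30=\Omega(\epsilon^{-19/6})$ iterations. Since $19/6>3$, condition (H) alone cannot yield an $\mathcal O(\epsilon^{-3})$ bound for any $\rho,\beta$ satisfying (2).

**Example 3 (The threshold (8) is sharp).** Let $n=m=1$, $\tau=1$ and $y^0\ge0$. Take $f(x)=ax$, $g(x)=bx$ and $F(x)=cx$, with $a,c>0$ and $b\ge0$. Assumptions 1–4 hold with $M_f=a$, $M_g=b$ and $M_F=\sigma=c$.

The point $x^0=-M/(\rho c^2)$ satisfies (2) with $c_0=1$ once $\rho$ is large, and Algorithm 1 never leaves it. Thus $|F(x^k)|=M/(\sigma\rho)$ for all $k$, and $\rho\ge\tau M/(\sigma\epsilon)$ is necessary.

For $a=y^0=1$, $b=0$ and $c=6$, even (E) holds. Yet equality in (10) gives $|F(x^k)|=7\epsilon/6$ for all $k$. So the factor $M_F$ cannot be dropped.

## 6. Conclusions.

LIPAL decreases a quadratic penalty function with parameter $\rho/\tau$ plus a squared residual. One telescoping sum then yields the vanishing of the increments and, under Assumption 4, the $\mathcal O(\epsilon^{-3})$ bound. A condition on the singular subdifferential alone gives this rate for Lipschitz terms and indicators, but not for every lsc term.

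## Appendix.

**Proof of Lemma 1.** Put $d:=\Delta x^k$ and $\xi:=F(x^{k+1})-\ell_F^k(x^{k+1})$. Assumption 2 gives
$$f(x^{k+1})-\ell_f^k(x^{k+1})\le\tfrac{L_f}2\|d\|^2,\qquad\|\xi\|\le\tfrac{L_F}2\|d\|^2,\qquad\|\xi\|\le2M_F\|d\| .$$
Substitute $\ell_F^k(x^{k+1})=F(x^{k+1})-\xi$ in $\mathcal Q_k$, and use the dual update and (3):
$$\begin{aligned}
\mathcal L(x^{k+1},y^k)-\mathcal Q_k(x^{k+1})&=f(x^{k+1})-\ell_f^k(x^{k+1})+\langle y^{k+1},\xi\rangle-\tfrac\rho2\|\xi\|^2-\tfrac\beta2\|d\|^2\\
&\le\tfrac12\big(L_f+L_F\|y^{k+1}\|-\beta\big)\|d\|^2\le-\tfrac\beta4\|d\|^2 .
\end{aligned}$$
Since $\mathcal Q_k(x^{k+1})\le\mathcal Q_k(x^k)=\mathcal L(x^k,y^k)$, this proves (4).

By Fermat's rule,
$$v^{k+1}:=-\nabla f(x^k)-J_F(x^k)^T(y^{k+1}-\rho\xi)-\beta d\ \in\ \partial g(x^{k+1}).$$
With this choice, Assumption 2 bounds the left side of (5) by
$$\big(L_f+L_F\|y^{k+1}\|+2\rho M_F^2+\beta\big)\|d\|,$$
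which is at most $2\beta\|d\|$ by (3). $\square$

**Proof of Lemma 2.** Write $d,e,u$ for $\Delta x^k,e^k,u^k$. Insert (6) into (4), where the terms in $\|y^k-y^0\|^2$ cancel. Since $e^{k+1}=\theta u$, we get
$$\begin{aligned}
V_{k+1}-V_k&\le-\frac\beta4\|d\|^2+\frac\theta{2r}\big(\|u\|^2-\|e\|^2\big)+\frac1r\big(\theta^2\|u\|^2-\|e\|^2\big)\\
&=-\frac\beta4\|d\|^2+\frac{2+\theta}{2r}\big(\theta\|u\|^2-\|e\|^2\big)-\frac{\theta\tau}{2r}\|u\|^2 .
\end{aligned}$$
By (7) and the bound $\beta\ge8\theta rM_F^2/\tau$,
$$\theta\|u\|^2-\|e\|^2=\frac{\theta\|u-e\|^2-\|\theta u-e\|^2}{\tau}\le\frac{\theta r^2M_F^2}\tau\|d\|^2\le\frac{r\beta}8\|d\|^2 .$$
The same bound on $\beta$ gives $\frac{\theta\tau}{2r}\|u\|^2\ge\frac{4M_F^2}\beta\|e^{k+1}\|^2$. As $2+\theta\le3$, it follows that
$$\beta(V_k-V_{k+1})\ge\frac1{64}\big(2\beta\|d\|\big)^2+4\big(M_F\|e^{k+1}\|\big)^2\ge\frac{\eta_k^2}{65}.$$
The last step is the Cauchy–Schwarz inequality, with $64+\frac14\le65$. $\square$
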